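\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round,authoryear]{natbib}

\newcommand{\co}{\operatorname{co}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ud}{\underline{\delta}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\LARGE\bfseries Full Implementation with Refundable Deposits:\\ When Can Cooperation Be the Only\\ Equilibrium Outcome?\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Refundable deposits can make cooperation one equilibrium of a finitely repeated game, but other equilibria, including one in which nobody deposits, may survive. We ask when deposits can remove them all. We consider any finite stage-game with complete information, observed actions and some feasible payoff strictly above the minmax. Players may pay instalments of a fixed, arbitrarily small size to an intermediary, which commits to a rule for returning part or all of each player's own payments. Call a coalition \emph{self-sufficient} if it can give each member that member's highest possible payoff, whatever the others do. If there is no such coalition, then for patient players and long horizons every action path whose moving averages stay a fixed margin above the minmax is the \emph{unique} subgame perfect outcome under some refund rule. On that path the stake is bounded independently of the horizon and is refunded in full. Conversely, a self-sufficient coalition obtains its highest payoffs in some equilibrium of every refund rule. The positive result covers the prisoner's dilemma and public goods games. It also allows the intermediary to impose outcomes that leave every player worse off.
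\end{abstract}

\noindent\textbf{Keywords:} Game theory; Repeated games; Refundable deposits; Full implementation; Subgame perfect equilibrium

\section{Introduction}

A folk theorem shows that cooperation is possible, but gives no reason to expect it. In an infinitely repeated game satisfying a dimensionality condition, patient players can sustain any feasible payoff strictly above the minmax \citep{FM86,ADS94}. The conclusion extends to long finite horizons when the stage-game has sufficiently many equilibrium payoffs \citep{BK85,Smith95,Gossner95}. In either case the repetition of a stage-game Nash equilibrium remains an equilibrium, however inefficient it is.

\citet{S26} recently showed that a very weak institution restores cooperation even when the stage-game equilibrium is unique. Players may hand money to an intermediary after each period, and at the end each of them receives a history-dependent part of their own payments. The intermediary has no funds, makes no transfers between players, and can compel neither actions nor payments. This suffices for a Nash-threat folk theorem with a finite horizon. That theorem, too, is about existence. In the prisoner's dilemma their refund rule admits an equilibrium in which nobody deposits and everybody defects (Section~\ref{sec:pd}). Someone who sets up such an institution wants to know whether it can \emph{guarantee} cooperation. The difficulty is that the intermediary has no hold over a player who has paid nothing, and the players may well expect that whoever pays first will be punished by the others.

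Our main result answers this question with an exact condition. We consider finite games in which some feasible payoff strictly exceeds every player's minmax. A coalition is self-sufficient if it has a joint action that gives every member their maximal stage payoff, regardless of what the outsiders do. Such a coalition has nothing to gain from the intermediary, and there is always an equilibrium in which it stays away. Theorem~\ref{thm:main} shows that this is the only obstacle. If no coalition is self-sufficient, players are patient and the horizon is long, then any action path whose moving averages keep a fixed margin above the minmax is played with probability one in \emph{every} subgame perfect equilibrium of a suitable refund rule.

The theorem allows any number of players and mixed strategies, and it uses the mixed minmax. It needs no dimensionality condition and no assumption on the stage-game equilibria. The instalments may be arbitrarily small, and the stake collected on the path does not grow with the horizon. One rule works for all sufficiently high discount factors, equal or not. Thus we also cover, for patient players, the unequal discounting that \citet{S26} leave open.

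The proof has two parts. The first shows that a bounded stake can control a game of any length. If the intermediary can determine, approximately and in all equilibria, the payoffs of an endgame of fixed length, then backward induction determines all earlier play. The second part makes the players provide that stake. The intermediary approaches them one at a time, and an offer is accepted by paying a run of instalments. Each offer is made attractive by the offers that would follow its rejection. A first series of offers reduces an unknown set of continuation payoffs to a single point, and a second series moves this point anywhere in the individually rational set. The two parts are combined in an induction on the number of players who have no stake.

Most work on voluntary enforcement devices establishes the existence of a good equilibrium. This is so for conditional commitments \citep{KKLS10}, for small staged commitments to side payments \citep{GOC25}, and for budget-balanced transfers \citep{LFO26}. \citet{GW09} obtain a strict equilibrium with full contributions in a public goods game, using deposits that are returned unless everyone has paid. A unanimity clause of this kind gives each player a veto, so it cannot move a player who expects a better equilibrium without the mechanism. General uniqueness results usually give the designer more power. In subgame perfect implementation the designer controls the outcome function \citep{MR88}, and in $k$-implementation it can promise its own money \citep{MT04}. The closest antecedent of our conclusion is the theorem of \citet{WY13}, in which an individually rational payoff of an infinitely repeated game becomes uniquely rationalisable after a perturbation of higher-order beliefs. Here information remains complete.

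Several ingredients are borrowed. Player-specific punishments are from \citet{FM86}, terminal payoffs from \citet{Kandori92}, and the statistical test of mixed punishments from \citet{Gossner95}. Penalising the first deviator in order to obtain uniqueness recalls \citet{AM92}. Our sequence of offers is inspired by agenda manipulation \citep{McK76} and by divide-and-conquer contracting \citep{Segal03,GR06}. What is new, to our knowledge, is the characterisation itself and the construction that creates such offers out of nothing but the players' own refundable payments.

Section~\ref{sec:model} describes the model and three elementary tools. Section~\ref{sec:main} proves the theorem and derives the set of fully implementable payoffs. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} discusses the limits of the result.

\section{Environment and mechanism}\label{sec:model}

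\subsection{The stage-game}

Let $G=(N,\{A^i\},\{r^i\})$ be a finite game, with $N=\{1,\dots,n\}$ and $A=\prod_i A^i$. Payoffs are extended linearly to distributions on $A$. The feasible set, the minmax and the maximal payoff are
\[
F:=\co r(A),\qquad
m^i:=\min_{\alpha^{-i}\in\prod_{j\ne i}\Delta(A^j)}\ \max_{a^i\in A^i} r^i(a^i,\alpha^{-i}),\qquad
\bar r^i:=\max_{a\in A}r^i(a).
\]
Throughout the paper we make the usual assumption of folk theorems:
\begin{equation}\label{eq:A}
\text{there is } v\in F \text{ with } v^i>m^i \text{ for every } i\in N. \tag{A}
\end{equation}
A non-empty set $R\subseteq N$ is a \emph{self-sufficient coalition} if there is $a^R\in\prod_{j\in R}A^j$ such that
\[
r^j(a^R,a^{-R})=\bar r^j\qquad\text{for every } j\in R \text{ and every } a^{-R}.
\]
The grand coalition is self-sufficient exactly when one action profile is best for everybody, that is, when the game has common interests. If every player has at least two actions and a unique best action profile, no smaller coalition is self-sufficient.

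\subsection{The game with deposits}

We use the model of \citet{S26} with a constant deposit scheme. Fix arbitrary instalments $d^i>0$. In each period $t\le T$ the players first choose actions simultaneously. After observing $a_t$, they decide simultaneously whether to pay ($p^i_t=1$) or not ($p^i_t=0$), and these decisions are also observed. The \emph{period outcome} is $z_t=(a_t,p_t)\in Z:=A\times\{0,1\}^N$, and it yields
\[
u^i(a,p):=r^i(a)-d^ip^i .
\]
We choose units so that $|r^i(a)|+d^i\le1$ for all $i$ and $a$. Distances between payoff vectors are in the maximum norm.

A \emph{refund rule} is a map $w:Z^T\to\mathbb R^N$ such that
\begin{equation}\label{eq:feas}
0\le w^i(h)\le d^i\sum_{t=1}^Tp^i_t\qquad\text{for every } i \text{ and every } h=(z_1,\dots,z_T).
\end{equation}
Given discount factors $\delta=(\delta_i)\in(0,1]^N$, player $i$'s payoff is
\[
U^i(h)=\sum_{t=1}^T\delta_i^{t-1}u^i(z_t)+\delta_i^{T-1}w^i(h).
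\]
The \emph{normalised} payoff is $U^i/\Lambda^i_T$, where $\Lambda^i_T:=\sum_{t=1}^T\delta_i^{t-1}$. We write $\delta=\one$ when nobody discounts.

An \emph{equilibrium} is a subgame perfect equilibrium in behaviour strategies. Unlike \citet{S26}, we let players randomise their payments as well as their actions. The game is finite, so an equilibrium always exists.

\subsection{Which paths are candidates?}

For $\gamma>0$ and an integer $Q\ge1$, let $\mathcal A_T(\gamma,Q)$ be the set of action paths $(a_1,\dots,a_T)$ along which every $Q$ consecutive periods give each player $i$ an average stage payoff of at least $m^i+\gamma$. The following standard rounding lemma shows that these paths generate all strictly individually rational payoffs; compare \citet{FM91}. Put $K:=4|Z|$.

\begin{lemma}\label{lem:track}
For every $y\in\co u(Z)$ there is a sequence $(z_{y,s})_{s\ge1}$ in $Z$ such that
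\[
\Big\|\sum_{s\in I}\big(u(z_{y,s})-y\big)\Big\|\le K
\]
for every finite interval $I$ of positive integers. If $y\in F$, the sequence can be chosen without payments.
\end{lemma}

\begin{proof}
Write $y=\sum_z\lambda_zu(z)$ as a convex combination, using only outcomes without payments if $y\in F$. Let $c_s(z)$ count the uses of $z$ among the first $s$ terms, and choose the $s$-th term to maximise $s\lambda_z-c_{s-1}(z)$. These numbers sum to one, so the maximum is positive. Hence only outcomes with $\lambda_z>0$ are used and, by induction, $s\lambda_z-c_s(z)>-1$ for every $z$. The latter numbers sum to zero, so their absolute values sum to at most $2|Z|$. This bounds the sum over $\{1,\dots,s\}$ by $2|Z|$, and any interval is a difference of two such sets.
\end{proof}

In particular, if $v\in F$ and $v^i\ge m^i+2\gamma$ for all $i$, the first $T$ action profiles of the sequence for $v$ form a path in $\mathcal A_T(\gamma,Q)$ whenever $Q\ge K/\gamma$. We pass from undiscounted to discounted bounds by summation by parts: for any real numbers $c_1,\dots,c_H$,
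\begin{equation}\label{eq:abel}
\sum_{s=1}^H\delta_i^{s-1}c_s\quad\text{is a convex combination of the partial sums } c_1+\dots+c_s,\ 1\le s\le H .
\end{equation}

\subsection{Two devices that work in every equilibrium}

Suppose that the outcome $z=(a,p)$ is prescribed in some period and that $z'=(a',p')\ne z$ occurs. If $a'\ne a$, the \emph{culprit} of $z'$ is the lowest-indexed player with $a'^i\ne a^i$. Otherwise it is the lowest-indexed player with $p'^i\ne p^i$. The outcome $z$ itself has no culprit.

\begin{lemma}\label{lem:culprit}
Fix an equilibrium, a history at the start of a period, and a prescribed outcome $z$. Let $\pi^k(z')$ be player $k$'s expected payoff if the period outcome is $z'$ and the equilibrium is followed afterwards. Suppose that $\pi^k(z')<\pi^k(z'')$ whenever $k$ is the culprit of $z'$ but not of $z''$. Then $z$ is played with probability one.
\end{lemma}

\begin{proof}
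A player $k$ who chooses $a^k$ and then $p^k$ is never the culprit. So $k$'s equilibrium payoff exceeds $\pi^k(z')$ for every $z'$ of which $k$ is the culprit. Suppose that some player takes a wrong action with positive probability, and let $k$ be the lowest such index. Conditional on that action, $k$ is surely the culprit and obtains less than the equilibrium payoff, which is impossible. Hence $a$ is played surely. The same argument applies to the payments that follow $a$.
\end{proof}

The second device is the test of \citet{Gossner95}. Fix a tolerance $\theta>0$ and a block of $\ell$ periods. Let $\nu\in\Delta(A)$ be the empirical distribution of action profiles in the block, and let $\nu^{-P}$ be its marginal on the players outside $P$. Player $j$ \emph{passes the test for} $\alpha^j\in\Delta(A^j)$ if $\|\nu-\alpha^j\otimes\nu^{-j}\|_1\le\theta$.

\begin{lemma}\label{lem:test}
\emph{(a)} If $\sqrt\ell\ge|A|/\theta^2$, a player $j$ who plays $\alpha^j$ after every history in the block fails with probability at most $\theta$, whatever the others do.

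\emph{(b)} If each player $j$ in a set $P$ fails the test for $\alpha^j$ with probability at most $q$, then
\[
\big\|\mathbb E\, r(\nu)-\mathbb E\, r(\alpha^P\otimes\nu^{-P})\big\|\le n\theta+2nq,\qquad\text{where }\alpha^P:=\textstyle\bigotimes_{j\in P}\alpha^j .
\]
\end{lemma}

\begin{proof}
(a) For each $a\in A$,
\[
\ell\big(\nu(a)-\alpha^j(a^j)\nu^{-j}(a^{-j})\big)=\sum_{s=1}^{\ell}1_{\{a_s^{-j}=a^{-j}\}}\big(1_{\{a^j_s=a^j\}}-\alpha^j(a^j)\big).
\]
This is a sum of martingale differences bounded by one, so its expected absolute value is at most $\sqrt\ell$. Summing over $a$ and applying Markov's inequality bounds the failure probability by $|A|/(\theta\sqrt\ell)\le\theta$.

(b) Taking marginals does not increase $\ell_1$ distance, and taking a product with a fixed distribution preserves it. So if $j$ passes and $P'\subseteq P\setminus\{j\}$, then
\[
\big\|\alpha^{P'}\otimes\nu^{-P'}-\alpha^{P'\cup\{j\}}\otimes\nu^{-(P'\cup\{j\})}\big\|_1\le\theta .
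\]
Adding the players of $P$ one at a time gives $\|\nu-\alpha^P\otimes\nu^{-P}\|_1\le n\theta$ when all pass. The remaining event has probability at most $nq$, and on it the distance is at most $2$. Stage payoffs are bounded by one, so the claim follows.
\end{proof}

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $G$ satisfy \eqref{eq:A}, and fix any instalments $d^i>0$.
\begin{enumerate}
\item[(a)] Suppose that no coalition is self-sufficient. For every $\gamma>0$ and $Q\ge1$ there are $\ud<1$ and $T^\ast$ with the following property. For every $T\ge T^\ast$ and every $\mathbf a\in\mathcal A_T(\gamma,Q)$ there are a refund rule and a history $h^\ast$ such that, for every $\delta\in[\ud,1]^N$, every equilibrium generates $h^\ast$ with probability one. Along $h^\ast$ the actions are $\mathbf a$, nothing is paid before the last $T^\ast$ periods, and every payment is refunded.
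\item[(b)] Suppose that $R$ is self-sufficient. For every horizon, every refund rule and all discount factors, there is an equilibrium in which each $j\in R$ pays nothing and obtains the normalised payoff $\bar r^j$.
\end{enumerate}
\end{theorem}

The hypothesis of part (a) is therefore necessary for its conclusion. Indeed, by \eqref{eq:A} no $r^i$ is constant. Moving the point $v$ of \eqref{eq:A} slightly towards the average of $r$ over $A$ gives a feasible payoff strictly between $m^i$ and $\bar r^i$ for every $i$. By Lemma~\ref{lem:track} it is generated by candidate paths. By part (b), for large $T$ these cannot be unique outcomes if some coalition is self-sufficient.

We prove the theorem in Section~\ref{sec:proof}, after two propositions that correspond to the two parts of the argument.

\subsection{Rules with bonds}

In a subgame the intermediary may already hold some of a player's money, and can then take away more than the player pays within the subgame. Accordingly, an $H$-period \emph{rule} is a map $w:Z^H\to\mathbb R^N$ that satisfies the upper bound in \eqref{eq:feas} but may be negative. The \emph{bond} it requires of player $i$ is
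\[
b^i(w):=\max_h\max\{0,-w^i(h)\}.
\]
The rule is \emph{$R$-funded} if $b^i(w)=0$ for every $i\in R$. Refund rules are precisely the $N$-funded rules.

We build long rules from shorter ones. To \emph{credit $c$ and continue with $w'$} after a given history means that the final transfer is the vector $c$ plus the value of $w'$ on the remaining periods. The credit is zero unless stated otherwise, and a \emph{fine} is a negative credit. Up to a positive affine transformation of each player's payoff, the resulting subgame is the game with rule $w'$. Every equilibrium therefore induces an equilibrium of that game.

For $R\subseteq N$ define
\[
V_R:=\{x\in\co u(Z):\ x^j\ge m^j\text{ for every }j\in R\},\qquad V:=V_N .
\]
Since $\co u(Z)=F-\prod_i[0,d^i]$, assumption \eqref{eq:A} implies that each $V_R$ has non-empty interior. Unrefunded payments thus take the place of a dimensionality condition.

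A non-empty compact convex set $X\subset\mathbb R^N$ is \emph{$R$-enforceable} if, for every $\varepsilon>0$ and all sufficiently large $H$, there is an $R$-funded $H$-period rule under which, at $\delta=\one$, every normalised equilibrium payoff lies within $\varepsilon$ of $X$. A point $x$ is $R$-enforceable if $\{x\}$ is. The definition places no bound on the bonds of players outside $R$.

We shall use twice the following player-specific punishments. Given $R$, let $\kappa>0$ be such that
\[
W:=\{x:\ x+[-4\kappa,4\kappa]^N\subseteq V_R\}
\]
is non-empty; necessarily $\kappa\le1/4$. Let $x_i\in W$ minimise the $i$-th coordinate on $W$. With $e_i$ the $i$-th unit vector, put
\[
\mu^i:=x_i^i-3\kappa,\qquad y_{i,J}:=x_i-3\kappa e_i-\kappa\sum_{j\in J}e_j\quad\text{for }J\subseteq N\setminus\{i\}.
\]
All the points $y_{i,J}$ lie in $\inte V_R$, and
\begin{equation}\label{eq:penal}
\begin{aligned}
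&y^i_{i,J}=\mu^i, && y^k_{i,J}\ge\mu^k+2\kappa\quad (k\ne i),\\
&x^k\ge\mu^k+3\kappa\quad(x\in W,\ k\in N),\qquad && \mu^i\ge m^i+\kappa\quad(i\in R).
\end{aligned}
\end{equation}

\subsection{A bounded stake controls any horizon}

In the next proposition neither the error $E$ nor the bond $D$ depends on the horizon.

\begin{proposition}\label{prop:extend}
Let $R'\subseteq R\subseteq N$, and suppose that every point of $\inte V_R$ is $R'$-enforceable. For every $x\in\inte V_R$ there are constants $E$, $D$, $H_0$ and $\ud<1$, and $R'$-funded $H$-period rules $w_H$ for all $H\ge H_0$, such that:
\begin{enumerate}
\item[(i)] $b^i(w_H)\le D$ for every $i\in R$;
\item[(ii)] at $\delta=\one$, every equilibrium under $w_H$ gives each player $k$ a payoff within $E$ of $\Lambda^k_Hx^k$. If $R=N$, this holds for every $\delta\in[\ud,1]^N$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Constants.} Choose $\kappa$ so that $x\in W$, and let $Y$ consist of $x$ and all the points $y_{i,J}$. By \eqref{eq:penal}, $y^k\ge\mu^k$ for all $y\in Y$ and all $k$. Let $\theta:=\kappa/(20n)$, and fix an integer $C\ge8/(\kappa\theta)$. For an integer $\ell$, put
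\[
E:=\kappa\ell/8,\qquad L:=C\ell,\qquad H_0:=L+\ell .
\]
Take $\ell$ so large that $E\ge2K$, that $\sqrt\ell\ge|A|/\theta^2$, and that the following holds. For each $y\in Y$ and $L\le H\le H_0$, there is an $R'$-funded $H$-period rule $w_{y,H}$ whose equilibrium payoffs at $\delta=\one$ all lie within $E/4$ of $Hy$. This is possible by enforceability with $\varepsilon=\kappa/(32(C+1))$. Call these finitely many rules the \emph{endgames}, and let $D$ be their largest bond.

In a fixed finite game, the set of pairs $(\delta,\sigma)$ for which $\sigma$ is an equilibrium is closed, the strategy space is compact, and payoffs are continuous. We can therefore choose $\ud<1$ such that, for $\delta\in[\ud,1]^N$, every equilibrium of every endgame $w_{y,H}$ gives each $k$ a payoff within $E/2$ of $\Lambda_H^ky^k$. We also require $\ud^{H_0}\ge1-\kappa/8$, so that $\ud^{H_0}>1/2$. From now on $\delta\in[\ud,1]^N$, with $\delta=\one$ if $R\ne N$.

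\emph{The rules.} For $H>H_0$ and $y\in Y$, define $w_{y,H}$ recursively. It prescribes in its first period the outcome $z_{y,H}$ of Lemma~\ref{lem:track}.
\begin{itemize}
\item If that outcome occurs, continue with $w_{y,H-1}$.
\item Otherwise let $i$ be the culprit, and fine $i$ the amount $3\ell$ if $i\notin R$. In the next $\ell$ periods, test each $j\ne i$ with tolerance $\theta$ for $j$'s component of a fixed minmax profile against $i$. If $J$ is the set of players who fail, continue with $w_{y_{i,J},\,H-1-\ell}$.
\end{itemize}
Since $H-1-\ell\ge L$, the recursion is well defined. On every history, the transfer to a member of $R$ is that of a single endgame. Hence all these rules are $R'$-funded and satisfy (i).

We prove by induction on $H\ge L$ that, for every $y\in Y$, every equilibrium under $w_{y,H}$ gives each $k$ a payoff within $E$ of $\Lambda^k_Hy^k$ and, if $H>H_0$, begins with $z_{y,H}$. Taking $w_H:=w_{x,H}$ then proves the proposition. The claim holds for the endgames, so let $H>H_0$ and fix an equilibrium. A \emph{continuation payoff} will mean the payoff from the last $H-1$ periods, including the final transfer, discounted to the first of them.

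\emph{The punishers rarely fail.} Consider any first-period outcome with culprit $i$. Put
\[
B_k:=\delta_k^{\ell}\Lambda^k_{H-1-\ell},\qquad\text{so that}\qquad B_k\ge L/2\quad\text{and}\quad\Lambda^k_{H-1}=\Lambda^k_\ell+B_k .
\]
By induction, after any history of the test block, the periods that follow it contribute $B_ky^k_{i,J}$ to $k$'s continuation payoff, up to an error of $E$. If $j\ne i$ fails with probability $q_j$, then $j$'s continuation payoff is at most $\ell+B_j(x_i^j-\kappa q_j)+E$. By Lemma~\ref{lem:test}(a), playing the tested mixed action throughout the block secures at least $-\ell+B_j(x_i^j-\kappa\theta)-E$. As $E\le\ell$,
\[
q_j\le\theta+\frac{2\ell+2E}{\kappa B_j}\le\theta+\frac{8}{\kappa C}\le2\theta .
\]

\emph{The culprit loses.} Suppose that $i\in R$. Lemma~\ref{lem:test}(b) bounds $i$'s expected average stage payoff in the block by $m^i+5n\theta=m^i+\kappa/4$. Payments only lower it. By \eqref{eq:penal}, the expected undiscounted sum of $u^i-\mu^i$ over the block is thus at most $-3\kappa\ell/4$. Discounting changes the sum by at most $2\ell(1-\delta_i^\ell)\le\kappa\ell/4$, so the expected discounted sum is at most $-\kappa\ell/2=-4E$. If $i\notin R$, the same sum net of the fine is at most $2\ell-3\ell\le-4E$. Since $y^i_{i,J}=\mu^i$ for every $J$, in both cases the culprit's continuation payoff is at most
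\begin{equation}\label{eq:low}
\Lambda^i_{H-1}\mu^i-3E .
\end{equation}

\emph{It is better not to be the culprit.} The continuation payoff of a player $k\ne i$ is at least
\begin{equation}\label{eq:high}
-\ell+B_k(\mu^k+2\kappa)-E\ \ge\ \Lambda^k_{H-1}\mu^k-2\ell+\kappa L-E\ \ge\ \Lambda^k_{H-1}\mu^k-E ,
\end{equation}
because $\kappa C\ge2$. If there is no culprit, the last bound holds by induction, since $y^k\ge\mu^k$.

By \eqref{eq:low} and \eqref{eq:high}, being the culprit costs player $k$ at least $2E\delta_k\ge E>2$ in first-period units, while first-period payoffs differ by at most $2$. Lemma~\ref{lem:culprit} shows that $z_{y,H}$ is played surely. By induction, play therefore consists of $z_{y,H},z_{y,H-1},\dots,z_{y,H_0+1}$, followed by an equilibrium of the endgame $w_{y,H_0}$. By Lemma~\ref{lem:track} and \eqref{eq:abel}, player $k$'s payoff differs from $\Lambda^k_Hy^k$ by at most $K+E/2\le E$. This completes the induction.
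\end{proof}

Behaviour within a test block is not unique. This causes no accumulation of errors, because test blocks are off the path and each of them ends in a position where the same error bound applies again.

\subsection{Making the players deposit}

We now dispense with the bonds, one player at a time.

\begin{proposition}\label{prop:recruit}
If $R\subseteq N$ contains no self-sufficient coalition, then every point of $\inte V_R$ is $R$-enforceable.
\end{proposition}

\begin{proof}
We use induction on $|R|$. If $R=\varnothing$, let $x\in\inte V_R$, prescribe $z_{x,t}$ in period $t$, and fine the culprit of each period the amount $3$. By backward induction and Lemma~\ref{lem:culprit}, the prescribed outcome is played after every history. The payoff is then within $K$ of $Hx$. Now let $R\ne\varnothing$, and assume the result for its proper subsets.

\medskip
\emph{Step 1: an offer.} We claim that if $X$ is $R$-enforceable, $j\in R$ and $x\in\inte V_R$, then
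\begin{equation}\label{eq:offer}
X[j,x]:=\co\big(\{x\}\cup\{y\in X:\ y^j\ge x^j\}\big)\quad\text{is $R$-enforceable.}
\end{equation}
Since $V_R\subseteq V_{R\setminus\{j\}}$, the induction hypothesis allows us to apply Proposition~\ref{prop:extend} to $x$ with $R'=R\setminus\{j\}$. Let $w_H$ and $D$ be as given there, and fix an integer $M\ge1$ with $Md^j\ge D$. Given $\eta>0$ and a large $H$, use the following rule. If $j$ pays in each of the first $M$ periods, credit $Md^j$ to $j$ and continue with $w_{H-M}$. Otherwise continue, after period $M$, with an $R$-funded rule whose normalised equilibrium payoffs lie within $\eta$ of $X$. The credit covers $j$'s bond, so the whole rule is $R$-funded.

Take any equilibrium at $\delta=\one$, and let $\lambda$ be the probability that $j$ makes all $M$ payments. The set $X$ is convex and bounded, and $M$ and $E$ do not depend on $H$. So for large $H$ the normalised payoff lies within $2\eta$ of $\lambda x+(1-\lambda)y$ for some $y\in X$. By making the $M$ payments and then following the equilibrium, player $j$ secures at least $x^j-\eta$, again for large $H$. Hence
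\[
(1-\lambda)(x^j-y^j)\le3\eta .
\]
As $\eta\to0$, any limit of pairs $(\lambda,y)\in[0,1]\times X$ satisfying this inequality has $\lambda=1$ or $y^j\ge x^j$. In both cases $\lambda x+(1-\lambda)y\in X[j,x]$. Compactness now gives \eqref{eq:offer}.

\medskip
\emph{Step 2: a default for when all offers are rejected.} Let $S:=N\setminus R$. If $R=\{j\}$, let $\alpha^S$ be a minmax profile against $j$. If $|R|\ge2$, let $\alpha^S$ consist of uniform mixed actions. Define
\[
F_0:=\co\{r(a^R,\alpha^S):a^R\in\textstyle\prod_{j\in R}A^j\},\qquad
X_0:=\{y\in[-2,1]^N:\ y^R=v^R\text{ for some }v\in F_0\cap V_R\},
\]
where $y^R:=(y^j)_{j\in R}$. We claim that $X_0$ is $R$-enforceable.

Given $\theta\in(0,1)$ and $H$ with $\sqrt H\ge|A|/\theta^2$, refund all payments, test each $i\in S$ for $\alpha^i$ over the $H$ periods, and fine a player who fails $H/\theta$. This rule is $R$-funded. Let $y$ be a normalised equilibrium payoff at $\delta=\one$, and let $q_i$ be the probability that $i\in S$ fails. Lemma~\ref{lem:test}(a) gives $y^i\ge-2$, while $y^i\le1-q_i/\theta$. Thus $q_i\le3\theta$, and by Lemma~\ref{lem:test}(b) there is $v\in F_0$ with $\|y^R-v^R\|\le7n\theta$. Each $j\in R$ can play a stage best reply in every period, so $y^j\ge m^j$. Also $y\in[-2,1]^N$. The vectors $y$ with these three properties form a compact set, which is non-empty because an equilibrium exists. These sets decrease to $X_0$ as $\theta\to0$, which proves the claim.

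If $R=\{j\}$, then $y^j\le m^j<x^j$ for all $y\in X_0$ and $x\in\inte V_R$. So $X_0[j,x]=\{x\}$, and we are done. Assume from now on that $|R|\ge2$.

\medskip
\emph{Step 3: reducing the default to one point.} For $j\in R$ let $g^j:=\max_{x\in V_R}x^j$. By \eqref{eq:A}, $g^j>m^j$. We first show that no $v\in F_0\cap V_R$ has $v^R=g^R$. If one did, then for every $a\in A$ the point $(1-\lambda)v+\lambda r(a)$ would lie in $V_R$ for small $\lambda>0$. This forces $r^j(a)\le v^j$, and hence $v^j=\bar r^j$, for every $j\in R$. Choose $a^R$ with positive weight in a representation of $v$ as a point of $F_0$. As $\alpha^S$ has full support, $r^j(a^R,a^S)=\bar r^j$ for every $j\in R$ and every $a^S$. Then $R$ is self-sufficient, a contradiction.

Call a non-empty set $J\subseteq R$ \emph{deprived} if there are an $R$-enforceable set $X$ and a number $c>0$ such that
\[
\sum_{j\in J}(g^j-y^j)\ge c\qquad\text{for every }y\in X .
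\]
On the compact set $X_0$ all the terms $g^j-y^j$, $j\in R$, are non-negative and never vanish together. So $R$ is deprived.

Suppose that $J$ is deprived, with witnesses $X$ and $c$, and let $k\in J$. Since $V_R$ is the closure of its interior, we may choose $x\in\inte V_R$ with $g^k-x^k\le c/2$. Every $y\in X$ with $y^k\ge x^k$ then satisfies
\begin{equation}\label{eq:deprived}
\sum_{j\in J\setminus\{k\}}(g^j-y^j)\ge c/2 .
\end{equation}
If $|J|\ge2$, the same sum is positive at the interior point $x$. It is therefore bounded away from zero on $X[k,x]$, and $J\setminus\{k\}$ is deprived by \eqref{eq:offer}. Repeating this, we reach a deprived singleton $J=\{k\}$. In that case the sum in \eqref{eq:deprived} is empty, so no $y\in X$ has $y^k\ge x^k$. Hence $X[k,x]=\{x\}$, and some point of $\inte V_R$ is $R$-enforceable.

\medskip
\emph{Step 4: moving the point.} Let $\mathcal E$ be the set of $R$-enforceable points of $\inte V_R$. It is non-empty by Step 3, and it is closed in $\inte V_R$ by the definition of enforceability. Applying \eqref{eq:offer} to singletons gives
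\[
x\in\mathcal E,\quad x'\in\inte V_R,\quad x'^j>x^j\text{ for some }j\in R\qquad\Longrightarrow\qquad x'\in\mathcal E .
\]
Let $x\in\mathcal E$, and take distinct $j,k\in R$. For small $\eta>0$, an offer to $j$ shows that $x+\eta e_j-\eta e_k\in\mathcal E$. An offer to $k$ then shows that $\mathcal E$ contains every interior point whose $k$-th coordinate exceeds $x^k-\eta$. This is a neighbourhood of $x$, so $\mathcal E$ is open. Since $\inte V_R$ is connected, $\mathcal E=\inte V_R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The two propositions determine payoffs approximately. We use the resulting rules only as punishments, and this determines the path exactly.

\begin{proof}[Proof of part (a)]
\emph{Constants.} We may assume that some $v\in F$ has $v^i\ge m^i+\gamma$ for all $i$, since otherwise $\mathcal A_T(\gamma,Q)$ is empty for $T\ge Q$. Let $\kappa:=\frac18\min\{\gamma,d^1,\dots,d^n\}$, and define $W$, $\mu^i$ and $y_{i,J}$ for $R=N$. Every such $v$ satisfies $v-[0,8\kappa]^N\subseteq V$. Thus $v-4\kappa\one\in W$, and \eqref{eq:penal} gives $v^k\ge\mu^k+2\kappa$ for all $k$. This applies to the average payoff over any $Q$ consecutive periods of a path $\mathbf a\in\mathcal A_T(\gamma,Q)$. Any interval splits into such windows and a remainder of fewer than $Q$ periods, so \eqref{eq:abel} yields
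\begin{equation}\label{eq:path}
\sum_{s=t+1}^T\delta_k^{s-t-1}r^k(a_s)\ \ge\ \Lambda^k_{T-t}(\mu^k+2\kappa)-2Q\qquad\text{for all }t<T\text{ and all }k .
\end{equation}

By Proposition~\ref{prop:recruit}, every point of $\inte V$ is $N$-enforceable. Apply Proposition~\ref{prop:extend}, with $R'=R=N$, to each point $y_{i,\varnothing}$. This gives refund rules $w_{i,H}$ and constants $E$, $H_0$ and $\ud$, which we take to be common to all $i$. Choose integers $H_1\ge H_0$ and $M$ with
\[
\kappa H_1\ge2E+2Q+4,\qquad Md^i\ge3H_1\quad\text{for every }i .
\]
Put $T^\ast:=H_1+M$, and increase $\ud$ so that $\ud^{T^\ast}\ge\max\{3/4,\,1-1/M\}$.

\emph{The rule.} Let $T\ge T^\ast$ and $\mathbf a\in\mathcal A_T(\gamma,Q)$. In the history $h^\ast$ the actions are $\mathbf a$, everybody pays in the $M$ periods $T-T^\ast<t\le T-H_1$, and nobody pays at any other time. We prescribe the period outcomes of $h^\ast$.
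\begin{itemize}
\item If the first departure from $h^\ast$ occurs in a period $t\le T-H_1$ and has culprit $i$, credit every player with all their payments up to and including period $t$, and continue with $w_{i,T-t}$.
\item If there is no departure up to period $T-H_1$, return to each player all their payments, less $3$ for each of the last $H_1$ periods in which that player is the culprit.
\end{itemize}
In the second case each player has paid at least $3H_1$, so \eqref{eq:feas} holds on every history. The rule does not depend on $\delta$.

\emph{Uniqueness.} Fix $\delta\in[\ud,1]^N$ and an equilibrium. At the histories considered below, a payment in the current period $t$ is credited back at date $T$. We include that credit in the current payoff, which becomes $r^k(a)-(1-\delta_k^{T-t})d^kp^k\in[-1,1]$. Credits for earlier payments are constants and can be ignored.

First let $t>T-H_1$, and consider any history without a departure up to period $T-H_1$. By backward induction, later play is as prescribed whatever happens in period $t$. The culprit of period $t$ loses $3\delta_k^{T-t}\ge9/4>2$. By Lemma~\ref{lem:culprit}, period $t$ is also played as prescribed.

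Next let $t\le T-H_1$, and suppose that there has been no departure before $t$. Write $\Lambda:=\Lambda^k_{T-t}$, and note that $\Lambda\ge H_1/2$. Player $k$'s continuation payoff from period $t+1$ is bounded as follows.
\begin{itemize}
\item If period $t$ is played as prescribed, then by backward induction so are all later periods. There are at most $M$ future payments, and each costs at most $1-\delta_k^{T^\ast}\le1/M$ net of its refund. By \eqref{eq:path}, the continuation payoff is at least $\Lambda(\mu^k+2\kappa)-2Q-1$.
\item If another player is the culprit, it is at least $\Lambda(\mu^k+2\kappa)-E$, by \eqref{eq:penal}.
\item If $k$ is the culprit, it is at most $\Lambda\mu^k+E$.
\end{itemize}
The third bound lies below the other two by at least $\kappa H_1-2E-2Q-1\ge3$. Since $3\delta_k>2$, Lemma~\ref{lem:culprit} shows that period $t$ is played as prescribed. Hence the equilibrium generates $h^\ast$ with probability one.
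\end{proof}

\begin{proof}[Proof of part (b)]
Let $a^R$ witness that $R$ is self-sufficient. Call an action stage or a payment stage \emph{clean} if no member of $R$ has paid before it. We construct an equilibrium by backward induction over stages. At a stage that is not clean, select any Nash equilibrium of the one-stage game defined by the continuation payoffs already constructed. At a clean stage, let the members of $R$ play $a^R$ or withhold payment, as appropriate. Let the outsiders play a Nash equilibrium of the one-stage game that remains once these choices are fixed.

Only the incentives of members of $R$ at clean stages need checking. From such a stage, play stays clean and each $j\in R$ receives $\bar r^j$ in every remaining action stage. No continuation gives $j$ more: by \eqref{eq:feas}, $j$'s refund cannot exceed the payments that $j$ has still to make, and it arrives no earlier than they do. The profile is therefore an equilibrium, and the initial stage is clean.
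\end{proof}

On the path of part (a), player $i$ deposits $Md^i$ in total, whatever the horizon. The present cost of doing so is at most $\delta_i^{T-T^\ast}$, and it is zero if $\delta_i=1$.

\subsection{A minmax folk theorem with full implementation}

Call $v\in\mathbb R^N$ \emph{fully implementable} if for every $\xi>0$ there are $\ud<1$ and $T^\ast$ with the following property. For every $T\ge T^\ast$ there is a refund rule under which, for all $\delta\in[\ud,1]^N$, every normalised equilibrium payoff lies within $\xi$ of $v$. Let $\mathcal I$ be the set of these vectors.

\begin{corollary}\label{cor:folk}
Let $G$ satisfy \eqref{eq:A}, and fix any instalments $d^i>0$.
\begin{enumerate}
\item[(i)] If no coalition is self-sufficient, then $\mathcal I=V$. In particular, every $v\in F$ with $v^i\ge m^i$ for all $i$ is fully implementable.
\item[(ii)] If $R$ is self-sufficient, then every $v\in\mathcal I$ has $v^j=\bar r^j$ for all $j\in R$.
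\item[(iii)] If $N$ is the only self-sufficient coalition, then $\mathcal I=\{(\bar r^1,\dots,\bar r^n)\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Propositions~\ref{prop:extend} and~\ref{prop:recruit} give $\inte V\subseteq\mathcal I$, because $E/\Lambda^k_T$ is uniformly small when $T$ is large and $\delta_k$ is close to one. The set $\mathcal I$ is closed, so $V\subseteq\mathcal I$. Conversely, at $\delta=\one$ every normalised payoff lies in $F-\prod_i[0,d^i]$, and each player $i$ secures $m^i$ by playing stage best replies and never paying. Hence $\mathcal I\subseteq V$.

(ii) This follows from Theorem~\ref{thm:main}(b).

(iii) By (ii), it suffices to show that $\bar r:=(\bar r^1,\dots,\bar r^n)$ belongs to $\mathcal I$. Since $\bar r\in V$, there is $x\in\inte V$ within $\xi/2$ of it. Proposition~\ref{prop:recruit} applies to each set $N\setminus\{j\}$, so we may apply Proposition~\ref{prop:extend} to $x$ with $R=N$ and $R'=N\setminus\{j\}$. For each $j$ this gives rules that require a bond only of $j$. Take the constants $E$, $D$, $H_0$ and $\ud$ to be common to all $j$, and choose $M\ge1$ with $Md^j\ge D$ for all $j$.

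Assign to the players successive windows of $M$ periods at the start of the game. As soon as some player $j$ has paid throughout their own window, credit $Md^j$ to $j$ and continue with the rule for $j$. If nobody does so, refund nothing. This is a refund rule. By paying throughout their window if it is reached, any player $k$ ensures that one of these continuations starts after at most $nM$ periods. So $k$ obtains at least $\Lambda^k_Tx^k-2nM-E$ in every equilibrium, and cannot obtain more than $\Lambda^k_T\bar r^k$. For $T$ large and $\delta$ close to $\one$, the normalised payoff is within $\xi$ of $\bar r$.
\end{proof}

Suppose that \eqref{eq:A} holds and that every player has at least two actions and a unique best action profile. Then cases (i) and (iii) are exhaustive. If the players agree on the best profile, its payoff is the only one that can be fully implemented. If they disagree, however slightly, every feasible and individually rational payoff can be.

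Every stage-game Nash payoff is at least the minmax, so $V$ contains the payoff set of the folk theorem of \citet{S26}. In case (i) we thus obtain a set at least as large, in all equilibria rather than in one. Their main theorem is not a special case of ours, since it applies at a given discount factor and also to games with a self-sufficient coalition.

\section{Examples}\label{sec:examples}

We first return to the three repeated games studied by \citet{S26}. We then consider a game with several stage equilibria, and finally one in which the intermediary harms the players. Payoffs are given in their natural units.

\subsection{Repeated prisoner's dilemma}\label{sec:pd}

Let mutual defection pay $0$ and mutual cooperation pay $c\in(0,1)$. When only one player defects, that player receives $1$ and the other receives $-s<0$.

Consider the refund rule of \citet{S26} for the cooperative path. Take their equilibrium and change only the first-period actions, so that both players defect. The history is then off the target path, and it remains so if one player alone switches to cooperation. In both cases nobody pays and both defect until the end. The switch therefore loses $s$ and gains nothing, and permanent defection is an equilibrium outcome.

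Here $m^i=0$. A player obtains the maximal payoff only by defecting against a cooperator, so no coalition is self-sufficient. Theorem~\ref{thm:main}, with $\gamma=c$ and $Q=1$, gives for long horizons a refund rule under which patient players cooperate in every period of every equilibrium. The equilibrium without deposits disappears because of an offer that is never reached. A player who builds up a stake can be promised almost all of the surplus, and would strictly prefer this to permanent defection.

\subsection{Congestion and public goods}

In the congestion game, staying out pays zero and each of $k$ entrants receives $\phi(k)$, where $\phi$ is strictly decreasing and $\phi(n)=0$. The minmax is zero. The maximal payoff requires being the only entrant. Two players cannot achieve this together, and one player cannot ensure it alone. The efficient rotation is covered by Theorem~\ref{thm:main} with $\gamma=\phi(1)/n$ and $Q=n$.

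In the public goods game, each unit contributed is multiplied by $\lambda\in(1,n)$ and shared equally. The minmax is again zero, and the maximal payoff requires being the only free-rider. No coalition is self-sufficient, and full contribution is covered with $\gamma=\lambda-1$ and $Q=1$.

\subsection{Battle of the sexes}

Let the two coordinated profiles pay $(3,1)$ and $(1,3)$, and let miscoordination pay $(0,0)$. Without deposits, repeating either coordinated profile is an equilibrium. The favoured player then receives the highest possible payoff and would veto any change. Nevertheless no coalition is self-sufficient, and $m^i=3/4$. For patient players and long horizons, the intermediary can make alternation the unique outcome. It can do the same for the permanent repetition of either coordinated profile.

\subsection{An intermediary that harms everyone}

Two players each choose whether to \emph{help}, to \emph{abstain} or to \emph{sabotage}. Helping costs the player $1$ and gives the opponent $2$. Sabotage costs the player $1$ and takes $3$ from the opponent. Abstaining has no effect and is strictly dominant. Without deposits, the unique equilibrium of the finitely repeated game therefore pays zero in every period.

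The minmax is $-3$. The maximal payoff of $2$ requires abstaining while being helped, so no coalition is self-sufficient. Alternating between mutual sabotage and mutual abstention gives each player an average of $-2$, and this path belongs to $\mathcal A_T(1,2)$. For patient players and long horizons, some refund rule makes it the unique equilibrium outcome. Every payment is voluntary and is returned, yet both players are worse off than if the intermediary did not exist.

That an outside party can exploit players through binding promises of its own money has been observed by \citet{RKNWJ23}. In our example the intermediary needs no money at all. It relies instead on the conflict over who is to be helped. If the helpful action is deleted, the game has common interests, and Corollary~\ref{cor:folk}(iii) shows that only $(0,0)$ is fully implementable.

\section{Conclusion}\label{sec:conclusion}

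In a finite game with a strictly individually rational payoff, refundable deposits can make every path with a fixed margin over the minmax the unique equilibrium outcome, for patient players and long horizons, exactly when no coalition is self-sufficient. The finite horizon is what makes the construction work. Backward induction starts from a last period that a bounded stake can control, and it carries that control to the beginning of the game.

The result also qualifies the idea that such an intermediary is a harmless facilitator. Voluntary participation, the absence of outside funds and full refunds on the path do not protect the players. In the games covered by Theorem~\ref{thm:main}(a), whoever writes the refund rule chooses the outcome, subject only to the minmax constraints.

The theorem has clear limits. It establishes uniqueness of the outcome, not of behaviour off the path, where the amounts paid and confiscated need not be bounded independently of the horizon. The intermediary must know the stage-game, observe play and commit to its rule. The thresholds come from compactness arguments nested over the players, so we obtain no practical estimate of them, and the rules rely on long chains of backward induction. We have described the fully implementable set only partially when a proper coalition is self-sufficient. Completing that description, finding short rules for particular games, and allowing noisy monitoring remain open.

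\end{document}
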